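# A SHORT PROOF OF THE DEFORMATION LEMMA WITH A GENERAL PALAIS-SMALE CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We give a short, self-contained proof of the deformation lemma of Kristály, Motreanu and Varga, and hence of their mountain pass theorem. These results concern locally Lipschitz functionals on a Banach space that satisfy a Palais-Smale condition weighted by a globally Lipschitz function $\varphi\ge 1$. Each point $x$ follows a flow of speed at most one for a time proportional to $\varphi(x)$. No Gronwall estimate, auxiliary cut-off function, or entrance and exit time is needed.

**AMS (MOS) Subject Classification.** 58E05, 58E30, 49J52

## 1. INTRODUCTION AND STATEMENTS OF RESULTS

Kristály, Motreanu and Varga [8] proved a deformation lemma that unifies the one of Chang [3], obtained under the Palais-Smale condition, and the one of Kourogenis and Papageorgiou [7], obtained under the condition of Cerami [2]. The purpose of this note is to give a simpler proof of their result.

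Let $X$ be a real Banach space, let $(\cdot,\cdot)$ denote the pairing of $X^*$ with $X$, and let $f:X\to\mathbb R$ be locally Lipschitz. Following Clarke [4], put

$$f^0(x;h)=\limsup_{y\to x,\ s\downarrow 0}\frac{f(y+sh)-f(y)}{s},$$

$$\partial f(x)=\{x^*\in X^*:\ (x^*,h)\le f^0(x;h)\ \text{ for all } h\in X\}.$$

The set $\partial f(x)$ is nonempty, and $x$ is called critical when $0\in\partial f(x)$. For $c\in\mathbb R$ we write

$$\lambda(x)=\min_{x^*\in\partial f(x)}\|x^*\|,\qquad f^c=\{x: f(x)\le c\},\qquad K_c=\{x: f(x)=c,\ \lambda(x)=0\}.$$

Let $\varphi:X\to[1,\infty)$ be globally Lipschitz. The *$(\varphi-C)_c$-condition* of [8] requires that a convergent subsequence can be extracted from $\{x_n\}$ whenever

$$f(x_n)\to c\quad\text{and}\quad\varphi(x_n)\lambda(x_n)\to0.$$

The weights $1$ and $1+\|x\|$ give the conditions of Palais-Smale and of Cerami, respectively.

The following is Theorem 1 of [8], with a slightly better bound in (a).

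**Theorem 1.** *Suppose that $X$ is a Banach space, $\varphi:X\to[1,\infty)$ is Lipschitz with constant $L>0$, and $f:X\to\mathbb R$ is locally Lipschitz and satisfies the $(\varphi-C)_c$-condition at a level $c\in\mathbb R$. Given $\varepsilon_0>0$ and a neighborhood $U$ of $K_c$, one can find $\varepsilon\in(0,\varepsilon_0)$ and a continuous map $\eta:X\times[0,1]\to X$ such that, for all $x\in X$ and $t\in[0,1]$:*

(a) $\|\eta(x,t)-x\|\le t\varphi(x)$, *and in particular* $\|\eta(x,t)-x\|\le\varphi(x)te^{Lt}$;

(b) $\eta(x,t)=x$ *if* $|f(x)-c|>\varepsilon_0$;

(c) $f(\eta(x,t))\le f(x)$;

(d) $f(\eta(x,t))<f(x)$ *if* $\eta(x,t)\ne x$;

(e) $\eta(f^{c+\varepsilon},1)\subset f^{c-\varepsilon}\cup U$;

(f) $\eta(f^{c+\varepsilon}\setminus U,1)\subset f^{c-\varepsilon}$.

*When $K_c=\emptyset$, the choice $U=\emptyset$ is allowed.*

**Remark 1.** The proof in [8] integrates a vector field of size $\varphi$, multiplied by a cut-off function. It applies Gronwall's inequality three times and tracks the trajectories through four nested neighborhoods of $K_c$, with separate arguments for (d), (e) and (f). Two choices remove this work.

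- *The weight is put into the duration of the motion.* The speed is at most one, and $x$ moves for a time equal to a small multiple of $\varphi(x)$. The Lipschitz condition alone then keeps $\varphi$ within a factor $2$ of $\varphi(x)$ along the arc, and $\varphi(x)$ cancels from the total decrease of $f$.
- *The complement of $U$ is thickened in proportion to $\varphi$.* An arc that meets $X\setminus U$ anywhere lies entirely in the thickened set. There are no crossings to analyze, and (e) and (f) become two cases of one statement.

**Remark 2.** The closest earlier argument known to us is the quantitative deformation lemma in Willem [9, Lemma 2.3], for $C^1$ functionals and without a weight. From it we take the idea of confining a trajectory by bounding its speed and duration. The construction of a descent field by a partition of unity is classical, and is due to Chang [3] in the locally Lipschitz case. Durations that depend on the initial point are also a familiar device.

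A different way to treat Cerami-type weights is the change of metric of Corvellec [5, Theorem 4.1 and Remark 4.4]. It reduces the question to the deformation theory of continuous functions on complete metric spaces (see Corvellec, Degiovanni and Marzocchi [6]). That approach covers more general functionals, but a full proof along it must construct the new metric, compare the slopes, and establish the metric deformation theorem. None of these steps is needed here. Our contribution is the combination of the two choices in Remark 1, which we have not found in the literature.

As in [8], Theorem 1 yields a version of the theorem of Ambrosetti and Rabinowitz [1].

**Theorem 2.** (Mountain Pass Theorem) *On a Banach space $X$, let $f:X\to\mathbb R$ be locally Lipschitz with $f(0)\le0$, and let $\varphi:X\to[1,\infty)$ be globally Lipschitz. Assume that, for some $\rho,\alpha>0$ and $x_1\in X$,*

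(i) $f\ge\alpha$ *on the sphere* $\{\|x\|=\rho\}$;

(ii) $\|x_1\|>\rho$ *and* $f(x_1)<\alpha$;

(iii) *the $(\varphi-C)_c$-condition holds at the level*

$$c=\inf_{\gamma\in\Gamma}\max_{t\in[0,1]}f(\gamma(t)),$$

*where $\Gamma$ is the set of continuous paths $\gamma:[0,1]\to X$ from $0$ to $x_1$.*

*Then $c\ge\alpha$ and $K_c\neq\emptyset$.*

Both theorems are proved in Section 2.

## 2. PROOFS

Besides the Hahn-Banach theorem and elementary real analysis, we use three standard facts.

(F1) The function $f^0(x;h)$ is finite, sublinear in $h$, and upper semicontinuous in $x$ (see [4, Proposition 2.1.1]).

(F2) Every open cover of $X$ admits a locally finite partition of unity by nonnegative locally Lipschitz functions, each vanishing outside some member of the cover. (Take a locally finite open refinement $\{V_i\}$ and normalize the functions $\min\{1,\operatorname{dist}(\cdot,X\setminus V_i)\}$.)

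(F3) A bounded locally Lipschitz vector field on $X$ has a unique integral curve through each point, defined on all of $\mathbb R$. The resulting flow $X\times\mathbb R\to X$ is continuous (the Picard-Lindelöf theorem).

We also recall the well-known formula

$$\lambda(x)=\sup_{\|h\|\le1}\big(-f^0(x;h)\big).\tag{1}$$

To check it, call the right-hand side $m$. Every $x^*\in\partial f(x)$ satisfies $-f^0(x;h)\le\|x^*\|\,\|h\|$, so $0\le m\le\lambda(x)$. Conversely, $-m\|h\|\le f^0(x;h)$ for all $h$. The sandwich form of the Hahn-Banach theorem gives a linear functional $x^*$ with $-m\|h\|\le(x^*,h)\le f^0(x;h)$ for all $h$. Then $\|x^*\|\le m$ and $x^*\in\partial f(x)$, which proves (1). By (1) and (F1), $\lambda$ is lower semicontinuous.

Assume now the hypotheses of Theorem 1, and fix $\varepsilon_0$ and $U$. For $\kappa>0$ consider the closed set

$$S_\kappa=\{y\in X:\ |f(y)-c|\le\kappa,\ \ \operatorname{dist}(y,X\setminus U)\le\kappa\varphi(y)\},$$

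with the convention $\operatorname{dist}(y,\emptyset)=+\infty$.

**Lemma 1.** *There are a number $0<\kappa<\min\{1,1/L,\varepsilon_0\}$ and locally Lipschitz maps $v:X\to X$ and $b:X\to[0,1]$ such that $b=1$ on $S_\kappa$, $b=0$ on $\{|f-c|\ge\varepsilon_0\}$, and*

$$\|v(y)\|\le b(y),\qquad f^0(y;v(y))\le-\frac{\kappa\,b(y)}{\varphi(y)}\qquad\text{for all }y\in X.\tag{2}$$

**Proof.** For all small $\kappa$ we have $\varphi\lambda>\kappa$ on $S_\kappa$. Otherwise there are $\kappa_n\to0$ and $y_n\in S_{\kappa_n}$ with $\varphi(y_n)\lambda(y_n)\le\kappa_n$. By the $(\varphi-C)_c$-condition we may assume that $y_n\to y$. Then $y\in K_c$, because $f$ is continuous and $\lambda$ is lower semicontinuous. But $\operatorname{dist}(y_n,X\setminus U)\le\kappa_n\varphi(y_n)\to0$, which is impossible since $U$ is a neighborhood of $y$.

Fix such a $\kappa<\min\{1,1/L,\varepsilon_0\}$. The sets

$$W_h=\{y:\ f^0(y;h)<-\kappa/\varphi(y),\ \ |f(y)-c|<\varepsilon_0\},\qquad\|h\|\le1,$$

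are open by (F1), and they cover $S_\kappa$ by (1). Apply (F2) to the cover of $X$ formed by these sets and $X\setminus S_\kappa$, and discard the functions that vanish on $S_\kappa$. Each remaining function $\beta_i$ vanishes outside some $W_{h_i}$. Put

$$b=\sum_i\beta_i,\qquad v=\sum_i\beta_ih_i.$$

Then $b$ has the required values, $\|v\|\le b$, and sublinearity gives

$$f^0(y;v(y))\le\sum_i\beta_i(y)f^0(y;h_i)\le-\frac{\kappa\,b(y)}{\varphi(y)}.\qquad\square$$

**Proof of Theorem 1.** Take $\kappa$, $v$, $b$ from Lemma 1, and let $\sigma$ be the flow of $v$ given by (F3). Define

$$T(x)=\frac{\kappa}{2}\,\varphi(x),\qquad\eta(x,t)=\sigma\big(x,tT(x)\big),\qquad\varepsilon=\frac{\kappa^2}{8}.$$

Then $\eta$ is continuous and $\varepsilon<\kappa<\varepsilon_0$. Assertion (a) holds because $\|v\|\le1$, and (b) holds because $v$ vanishes on $\{|f-c|\ge\varepsilon_0\}$.

Fix $x$, write $T=T(x)$, and consider the arc $u(s)=\sigma(x,s)$, $0\le s\le T$. Its length is at most $T$, and $LT\le\varphi(x)/2$. Hence

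$$\tfrac12\varphi(x)\le\varphi(u(s))\le2\varphi(x),\qquad 0\le s\le T.\tag{3}$$

The function $f\circ u$ is Lipschitz on $[0,T]$, and $u(s+r)=u(s)+r\,v(u(s))+o(r)$. Since $f$ is locally Lipschitz, it follows from (2) and (3) that, for almost every $s$,

$$(f\circ u)'(s)\le f^0\big(u(s);v(u(s))\big)\le-\frac{\kappa\,b(u(s))}{2\varphi(x)}.$$

Thus $f\circ u$ is nonincreasing. Integrating and using $\|v\|\le b$, we obtain

$$f(x)-f(\eta(x,t))\ \ge\ \frac{\kappa}{2\varphi(x)}\int_0^{tT}b(u(s))\,ds\ \ge\ \frac{\kappa}{2\varphi(x)}\,\|\eta(x,t)-x\|.\tag{4}$$

This proves (c) and (d).

For (e) and (f), let $x\in f^{c+\varepsilon}$ and $\eta(x,1)\notin f^{c-\varepsilon}$. It suffices to show that the whole arc lies in $U$, since its final point then gives (e) and its initial point gives (f). Suppose that the arc meets $X\setminus U$. By the monotonicity of $f\circ u$ and by (3), every point $y$ of the arc satisfies

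$$|f(y)-c|\le\varepsilon<\kappa,\qquad\operatorname{dist}(y,X\setminus U)\le T\le\kappa\varphi(y).$$

So the arc lies in $S_\kappa$, where $b=1$, and (4) gives the contradiction

$$2\varepsilon>f(x)-f(\eta(x,1))\ge\frac{\kappa T}{2\varphi(x)}=\frac{\kappa^2}{4}=2\varepsilon.\qquad\square$$

**Remark 3.** Although the duration depends on $x$, each $\eta(\cdot,t)$ is a homeomorphism of $X$. Indeed, $\eta(x,t)=y$ if and only if $x=\sigma(y,-s)$ for a solution $s\in\mathbb R$ of $s=tT(\sigma(y,-s))$. The right-hand side is continuous in $y$ and is a contraction in $s$ with constant at most $\kappa L/2<1/2$. So the solution exists, is unique, and depends continuously on $y$.

**Proof of Theorem 2.** Every path in $\Gamma$ meets the sphere $\{\|x\|=\rho\}$, so $c\ge\alpha>\max\{f(0),f(x_1)\}$. Suppose that $K_c=\emptyset$, and apply Theorem 1 with $U=\emptyset$ and

$$0<\varepsilon_0<c-\max\{f(0),f(x_1)\}.$$

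Choose $\gamma\in\Gamma$ with image in $f^{c+\varepsilon}$. The path $t\mapsto\eta(\gamma(t),1)$ belongs to $\Gamma$ by (b), and its image lies in $f^{c-\varepsilon}$ by (e). This contradicts the definition of $c$. $\square$
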